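\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\avg}{\frac1n\sum_{t=1}^n}
\newcommand{\done}{\hfill$\Diamond$\medskip}
\begin{document}

\begin{center}
{\Large\bf The best possible rates of monotone volatility models\\[0.3cm]
and ARCH($\infty$) fits for Semi-GARCH data}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We ask how well other volatility models can perform when the returns follow a
Semi-GARCH(1,\,1) model with a regular innovation density. A forecast is called monotone if it does
not fall when past returns grow in magnitude. For a log-scale of H\"older order $s>1$ and
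$1\le B\le n^{1/(2s+1)}$, the smallest worst-case error attainable by choosing among $e^B$ monotone
forecasts has the exact order $(nB^{s-1})^{-1/3}$. Regularly parametrized monotone models of fixed
dimension are therefore limited to $n^{-1/3}$, up to logarithms, however they are fitted. A
one-sided P-Spline-GARCH of degree at least $s-1$, with four parameters, attains $n^{-s/(2s+1)}$.
For every Lipschitz scale that both rises and falls, we also find the exact order of the absolute
variance error of the best ARCH($\infty$) fit with non-negative coefficients and a constant start-up
value. It is $n^{-1/3}$ under finite fourth moments, and $n^{-(\kappa-1)/(2\kappa-1)}$ if the
squared returns have Kesten tail index $\kappa\in(1,2)$. A two-component GARCH attains this order,
and every consistent fit is nearly integrated.
\end{abstract}

\section{Introduction}

A Semi-GARCH (semiparametric GARCH) model multiplies a stationary GARCH process by a slowly changing
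scale function. The scale can be estimated by kernels (Feng, 2004), by splines (Engle and Rangel,
2008) or by a P-spline (penalized spline) fitted to the log-squared returns. The last proposal is the
P-Spline-GARCH of Feng and H\"ardle (2020), hereafter FH20. Inference within such models is developed
in Hafner and Linton (2010), Jiang et al. (2021) and Li et al. (2026). For applications to risk
measures see also Letmathe et al. (2022).

A user first wants to know whether the scale function is needed at all. A sufficiently persistent
parametric model might follow the changing level of volatility by itself. FH20 examined by
simulation how far a Semi-GARCH approach reduces the error in the estimated volatility. They found
reductions of about 56\% and 66\% relative to a parametric GARCH, but they also reported that the
advantage may disappear out of sample. Their comparison leaves open whether more lags, long memory,
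asymmetry or a better fitting method would close the gap. This paper answers that question at the
level of rates of convergence, for data from a Semi-GARCH(1,\,1) model.

Many volatility models in use are monotone: larger past returns never lead to a smaller forecast.
Our first result determines what a monotone model can achieve with a given amount of fitted
information. If the log-scale has smoothness $s>1$ and the fit selects one of $e^B$ forecasts, the
best worst-case error is of the order $(nB^{s-1})^{-1/3}$. This rate moves from $n^{-1/3}$ at $B=1$
to the rate $n^{-s/(2s+1)}$ of Stone (1982) at $B=n^{1/(2s+1)}$. To gain a power of $n$, a model
must either let $B$ grow like a power of $n$ or give up monotonicity. A one-sided P-Spline-GARCH does
the latter and attains Stone's rate with four parameters.

Our second result concerns the ARCH($\infty$) models (Robinson, 1991) with non-negative coefficients
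and a constant start-up value. Here there are more parameters than observations, and we allow all of
them to be chosen in hindsight. Under a standard tail condition we obtain the exact order of the
smallest absolute variance error for \emph{each} Lipschitz scale that rises and falls. It is never
better than $n^{-1/3}$, and its exponent tends to zero as the returns approach infinite variance.
Two exponential components already attain it. The proof also shows that the coefficients of any
consistent fit, apart from the most remote lags, must sum to nearly one.

The closest earlier results known to us are those of Moulines et al. (2005) and Dahlhaus and Subba
Rao (2007). They showed that particular recursions for time-varying AR and ARCH coefficients stall at
$n^{-1/3}$, and that a combination of two recursions with one negative weight repairs this for
$s\le2$. Foo and Chang (2026) give a bias-variance floor for weighted local averages of squares, and
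Nelson and Foster (1994) study optimal ARCH filters for diffusion volatility. The principle that
positivity limits the order of accuracy is classical in numerical analysis and approximation theory
(Godunov, 1959; Korovkin, 1960). The bounds below differ from these results in that they hold for
whole classes of models after arbitrary fitting. The IGARCH (integrated GARCH) effect of neglected
variance changes is discussed for GARCH fits of fixed order by Lamoureux and Lastrapes (1990),
Mikosch and St\u{a}ric\u{a} (2004) and Hillebrand (2005). We derive it from accuracy alone, without
reference to an estimator.

Section 2 introduces the model and the error criteria. The trade-off for monotone models is given in
Section 3, and the ARCH($\infty$) models are treated in Section 4. Section 5 draws the consequences
for VaR (value at risk) and ES (expected shortfall), and Section 6 lists what remains open. The
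appendix contains all proofs.

\section{Volatility forecasts for Semi-GARCH data}

\subsection{The multiplicative model}

We observe centered returns
\begin{equation}\label{model}
r_t=\sqrt{v_t}\,\xi_t,\qquad \xi_t=\sqrt{h_t}\,\varepsilon_t,\qquad v_t=v(t/n),\qquad t=1,\dots,n,
\end{equation}
where $v>0$ is a non-random function on $[0,1]$. Put $m=\ln v$ and $m_t=m(t/n)$. The target is the
total variance $\sigma_t^2=v_th_t$. For $s>1$ and $\ell=\lceil s\rceil-1$, let $\Sigma(s,L)$ be the
set of functions whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and whose $\ell$-th
derivative is H\"older continuous with exponent $s-\ell$ and constant $L$. Three assumptions are
used.

{\bf A1.} {\it $\xi_t$ is the stationary process with $h_t=\omega+\alpha\xi_{t-1}^2+\beta h_{t-1}$,
where $\alpha>0$, $\beta\ge0$ and $\omega=1-\alpha-\beta>0$.}

{\bf A2.} {\it The $\varepsilon_t$ are i.i.d. with mean $0$, variance $1$, density $f$ and
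$E(\ln\varepsilon_t^2)^2<\infty$. Put $f_u(x)=e^{-u/2}f(e^{-u/2}x)$. For every $U>0$ there is a
$C_U\ge1$ such that $\int f\ln(f/f_u)\le C_Uu^2$ for $|u|\le U$.}

{\bf A3.} {\it $m\in\Sigma(s,L)$, where $s>1$ and $L>0$.}

A1 gives $E\xi_t^2=1$, and no fourth moment is required. A2 holds for the normal and the
standardized $t$-distributions. With $\gamma=\omega/(1-\beta)$, iteration of the recursion in A1
gives
\begin{equation}\label{rep}
\sigma_t^2=e^{m_t}\Big[\gamma+\beta^{t-1}(h_1-\gamma)
+\sum_{j=1}^{t-1}\alpha\beta^{j-1}e^{-m_{t-j}}r_{t-j}^2\Big],\qquad h_1\ge\gamma .
\end{equation}

\subsection{Monotone forecasts and their errors}

A \emph{forecast} $F$ is a sequence of non-random measurable functions
$F_t=F_t(r_1,\dots,r_{t-1})\ge0$, $t=1,\dots,n$. Its average absolute errors in the volatility and
in the variance are
\[
A(F)=\avg\big|\sqrt{F_t}-\sigma_t\big|,\qquad D(F)=\avg|F_t-\sigma_t^2| .
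\]
The simulation criterion of FH20 is the mean of $A$ over the replications. Since $\sigma_t$ is
bounded away from zero, $A(F)\le CD(F)$. Here and below $c$ and $C$ are positive constants, which may
change from line to line and do not depend on $n$. Under A3 they depend on $m$ only through $s$ and
$L$.

We call $F$ \emph{monotone} if, for every $t$,
\[
F_t(c_1r_1,\dots,c_{t-1}r_{t-1})\ge F_t(r_1,\dots,r_{t-1})\qquad\mbox{whenever all }c_i\ge1 .
\]
The functions $F_t$ may be nonlinear, may depend on the signs of the returns and may change
arbitrarily with $t$ and $n$. For given parameters and starting values, GARCH and APARCH (Ding et
al., 1993) with the usual sign restrictions are monotone. So are exponential smoothing, rolling
variances about zero, and all ARCH($\infty$) and log-GARCH models with non-negative weights. The
EGARCH need not be monotone.

A \emph{model} is a non-random family $\cF$ of forecasts, and fitting it means selecting a member. A
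lower bound for $\inf_{F\in\cF}A(F)$ holds for every fitting method, even one that knows
$\sigma_1,\dots,\sigma_n$. A sequence of models $\{F^\vartheta:\vartheta\in\Theta_n\}$ is called
\emph{regular parametric} if, for some fixed $d$ and $C_0\ge1$, we have
$\Theta_n\subset[-n^{C_0},n^{C_0}]^d$ and
\begin{equation}\label{regular}
|F_t^\vartheta-F_t^{\vartheta'}|\le n^{C_0}\|\vartheta-\vartheta'\|^{1/C_0}
\qquad\mbox{if }\|\vartheta-\vartheta'\|\le1\mbox{ and }\max_{u\le n}|r_u|\le n .
\end{equation}
This is a weak requirement. For instance, a GARCH model of any fixed order with bounded non-negative
coefficients, bounded starting values and $\sum_j\beta_j\le1$ has Lipschitz constant $O(n^4)$ on this
set. Estimated starting values count as parameters.

\section{Accuracy and the number of fitted parameters}

\subsection{The lower bound}

Define
\[
\rho_n(B)=(nB^{s-1})^{-1/3},\qquad 1\le B\le n^{1/(2s+1)} .
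\]

\begin{theorem}
Let A1 and A2 hold, and let $s>1$ and $L>0$. There is a $c>0$ with the following property. For every
$B\in[1,n^{1/(2s+1)}]$ and every family $\cF$ of at most $e^B$ monotone forecasts, there is an
$m\in\Sigma(s,L)$ such that
\[
P_m\Big\{\min_{F\in\cF}A(F)\ge c\rho_n(B)\Big\}\ge1-e^{-B}-o(1).
\]
The term $o(1)$, as $n\to\infty$, does not depend on $B$ or $\cF$.
\end{theorem}

The family may be built with knowledge of $\alpha$, $\beta$, $f$, $s$ and $L$. The mechanism is as
follows. Suppose that a falling scale has just crossed a constant one. The remote past distinguishes
the two very well, and it shows that the falling scale is now the lower one. But that past consists
of larger returns, so a monotone forecast can use it only in the wrong direction. The proof repeats
this situation on about $B$ successive stretches of time. A single forecast succeeds on nearly all of
them with such a small probability that $e^B$ attempts do not suffice.

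For parametric models the unfavorable scale can be taken infinitely smooth and independent of $n$.

\begin{corollary}
Let A1 and A2 hold, and let $s>1$ and $L>0$. There is a probability distribution $\Pi$ on
$\Sigma(s,L)\cap C^\infty[0,1]$ such that every regular parametric model of monotone forecasts has
the following properties.
\begin{enumerate}
\item[i)] For some $c>0$,
$\ \sup_{m\in\Sigma(s,L)}P_m\{\inf_\vartheta A(F^\vartheta)\ge c\,[n(\ln n)^{s-1}]^{-1/3}\}\to1$.
\item[ii)] For $\Pi$-almost every $m$ and every $\delta>0$,
$\ P_m\{\inf_\vartheta A(F^\vartheta)\ge n^{-1/3-\delta}\}\to1$.
\end{enumerate}
\end{corollary}

Once its spline and GARCH coefficients are fixed, a Spline-GARCH is itself a monotone forecast, as
(\ref{rep}) shows. Theorem 1 explains why it needs many coefficients. No monotone model attains
Stone's rate over $\Sigma(s,L)$ with $B=o(n^{1/(2s+1)})$.

\subsection{Forecasts based on the log-transformation}

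We now construct two models. The first shows that Theorem 1 is sharp, and the second shows that it
fails without monotonicity. Both consist of forecasts
\begin{equation}\label{form}
F_t=V_t+a\sum_{j=1}^{t-1}b^{j-1}r_{t-j}^2,\qquad a,b\ge0,\quad a+b\le1 .
\end{equation}
In this section $V_t$ is $\exp(k+\hat m_t)$ truncated to $[1/M,M]$, where $M\ge e^L/\gamma$ is fixed
and $\hat m_t$ is computed from the past values of $y_t=\ln r_t^2$. The parameters $a$, $b$ and
$k\in[-n,n]$ run through the multiples of $1/n$, which gives at most $n^5$ triples for $n\ge4$. The
ideal triple is $(\alpha,\beta,k^*)$ with $k^*=\ln\gamma-E\ln\xi_1^2$. For a window length $H$ put
$H_t=\min(H,t-1)$.

\emph{The monotone model $\cF_B$.} By the entropy bound of Kolmogorov and Tikhomirov (1959), the
derivatives of the functions in $\Sigma(s,L)$ can be covered by at most $e^{B/2}$ sup-norm balls of
radius $CB^{1-s}$ with continuous centers. Let $\tilde m$ run through one primitive of each center,
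take $H=\lceil\rho_n(B)^{-2}\rceil$, and set $\hat m_1=0$ and
\begin{equation}\label{mono}
\hat m_t=\tilde m_t+\frac1{H_t}\sum_{j=1}^{H_t}(y_{t-j}-\tilde m_{t-j}),\qquad t\ge2 .
\end{equation}
If $B\ge10\ln n$, all triples on the grid are included. If $B<10\ln n$, only the ideal triple is
used, so that in this range it is treated as known. In both cases $\cF_B$ consists of at most $e^B$
monotone forecasts.

\emph{The one-sided P-Spline-GARCH $\cF_{\rm PS}$.} Let $z(x)$ be the truncated polynomial basis of
degree $p\ge1$ on $[0,1]$ with a fixed number of equidistant knots. Let $T$ have the rows
$z(1-j/H_t)'$, $j=1,\dots,H_t$, and let $P$ be the diagonal matrix with zeros for the polynomial
terms and ones for the truncated terms. For any non-random $\lambda\ge0$ put
\begin{equation}\label{ps}
\hat m_t=z(1)'(T'T+\lambda^{2p}P)^{-1}T'(y_{t-1},\dots,y_{t-H_t})' .
\end{equation}
We set $\hat m_t=0$ as long as $H_t$ is below a sufficiently large constant $H_0$. This is the
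smoother of FH20, applied to the latest $H_t$ observations and evaluated one step ahead. The
parameters are $(a,b,k)$ on the grid and $H\in\{1,\dots,n\}$. Hence $\cF_{\rm PS}$ has at most $n^6$
members, and it does not depend on $s$.

For a finite model, the \emph{likelihood fit} $\hat F$ maximizes
$\sum_t\ln[F_t^{-1/2}f(r_tF_t^{-1/2})]$ over its members. The density $f$ is taken as known here.

\begin{theorem}
Under A1--A3 the following holds uniformly in $m\in\Sigma(s,L)$.
\begin{enumerate}
\item[i)] For $1\le B\le n^{1/(2s+1)}$, some $F\in\cF_B$ has $ED(F)=O[\rho_n(B)]$, and the likelihood
fit in $\cF_B$ satisfies $A(\hat F)=O_p[\rho_n(B)]$.
\item[ii)] If $s\le p+1$, some $F\in\cF_{\rm PS}$ has $ED(F)=O(n^{-s/(2s+1)})$, and the likelihood
fit in $\cF_{\rm PS}$ satisfies $A(\hat F)=O_p(n^{-s/(2s+1)})$.
\end{enumerate}
\end{theorem}

Theorems 1 and 2 i) together give, throughout the stated range of $B$,
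\[
\inf_{\cF}\ \sup_{m\in\Sigma(s,L)}E_m\min_{F\in\cF}A(F)\ \asymp\ (nB^{s-1})^{-1/3},
\]
where the infimum is over all families of at most $e^B$ monotone forecasts. For the cubic splines of
FH20 take $s=4$. Then, for $\Pi$-almost every scale, the error $A$ of the fitted one-sided
P-Spline-GARCH is $O_p(n^{-1/9+\delta})$ times that of the best member of any given regular
parametric monotone model. Both sides use only past returns and finitely many fitted numbers. The
gain comes from the negative weights in (\ref{ps}). These are harmless after the log-transformation,
because the resulting variance is positive in any case.

\section{Application to the ARCH($\infty$) models}

Let $\cA$ be the class of all forecasts
\begin{equation}\label{arch}
F_t=\psi_0+\sum_{j=1}^{t-1}\psi_jr_{t-j}^2+x\sum_{j=t}^\infty\psi_j,\qquad
x,\psi_0,\psi_1,\ldots\ge0,\quad\sum_j\psi_j<\infty .
\end{equation}
The start-up value $x$ replaces the unobserved squared returns. With this initialization $\cA$
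contains GARCH and IGARCH of all orders, also under the weak sign restrictions of Nelson and Cao
(1992), and the FIGARCH of Baillie et al. (1996). It also contains the two-component models (Ding and
Granger, 1996; Engle and Lee, 1999) with weights
\begin{equation}\label{two}
\psi_j=ab^{j-1}+gH^{-1}(1-H^{-1})^{j-1},\qquad j\ge1 .
\end{equation}
The class $\cA$ is too large for Corollary 1. Its linearity and time invariance lead instead to a
result for each individual scale function. Put $\Lambda_t=\alpha\varepsilon_t^2+\beta$.

{\bf A3$'$.} {\it $v$ is a fixed positive Lipschitz function on $[0,1]$ which is neither
non-decreasing nor non-increasing.}

{\bf A4.} {\it Either $E\Lambda_1^2<1$, or there is a $\kappa\in(1,2]$ with $E\Lambda_1^\kappa=1$ and
$E\Lambda_1^\kappa\ln^+\Lambda_1<\infty$.}

Some condition like A3$'$ is needed, because a GARCH model is correct for constant $v$. The first
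case in A4 is equivalent to $E\xi_1^4<\infty$ and will be denoted by $\kappa>2$. In the second case
$\kappa$ is the tail index of $\xi_t^2$ (Kesten, 1973). For normal innovations A4 follows from A1.
Define
\begin{equation}\label{rate}
\rho_n^*=\begin{cases}
n^{-1/3},&\kappa>2,\\
(n^{-1}\ln n)^{1/3},&\kappa=2,\\
n^{-(\kappa-1)/(2\kappa-1)},&1<\kappa<2 .
\end{cases}
\end{equation}
We write $Y_n\asymp_p\rho_n$ if both $Y_n/\rho_n$ and $\rho_n/Y_n$ are $O_p(1)$.

\begin{theorem}
Let A1, A2, A3$'$ and A4 hold.
\begin{enumerate}
\item[i)] We have $\inf_{F\in\cA}D(F)\asymp_p\rho_n^*$. This order is attained by (\ref{two}) with
$(a,b,g)=(\alpha,\beta,\gamma)$, $\psi_0=0$, $x=v(0)$ and $H=\lceil n\rho_n^*\rceil$.
\item[ii)] Let $\kappa>2$ and fix $M\ge v(0)$. Consider the model (\ref{two}) with
$H\in\{1,\dots,n\}$, where $a,g\in(0,1]$, $b\in[0,1-a]$, $x\in(0,M]$ and $\psi_0\in[0,M]$ are
multiples of $1/n$. Its likelihood fit satisfies $D(\hat F)=O_p(n^{-1/3})$.
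\end{enumerate}
\end{theorem}

The infimum in i) is taken for each realization. Thus further components, hyperbolic weights and even
unrestricted in-sample optimization over $\cA$ can improve on two components only in the constant.
For returns with tail index 3, that is $\kappa=3/2$, the best order is $n^{-1/4}$. By Theorem 2 ii),
the cubic one-sided P-Spline-GARCH contains a forecast with $D=O_p(n^{-4/9})$ for every $\kappa>1$,
provided that $m\in\Sigma(4,L)$.

The next result describes what an accurate fit must look like. Fix $\theta\in(0,1)$ such that $v$
both rises and falls on $[0,\theta]$, and put $n_0=\lfloor\theta n\rfloor$. Any $\theta$ close enough
to one will do.

\begin{theorem}
Under the assumptions of Theorem 3, let $\hat F\in\cA$ have coefficients $\hat\psi_j$ that depend on
the data in any measurable way.
\begin{enumerate}
\item[i)] If $D(\hat F)=o_p(1)$, then
$\hat\psi_0+\big|\sum_{1\le j<n_0}\hat\psi_j-1\big|=O_p[D(\hat F)]$.
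\item[ii)] If $D(\hat F)=O_p(\rho_n^*)$, then $\sum_{1\le j<n_0}j\hat\psi_j\asymp_pn\rho_n^*$.
\end{enumerate}
\end{theorem}

In particular, the likelihood fit in Theorem 3 ii) has, over these lags, total weight
$1+O_p(n^{-1/3})$ and a mean lag of the order $n^{2/3}$. This is so whatever the true value of
$\alpha+\beta$ may be. Near integration and very slowly decaying weights are the only means by which
an ARCH($\infty$) model can follow the scale.

\section{Forecasting VaR and ES}

Under (\ref{model}) the one-day VaR and ES of the loss $-r_t$ both have the form $z_0\sigma_t$, where
$z_0$ is the corresponding risk measure of $-\varepsilon_1$. Assume that the level is such that
$z_0>0$. A risk forecast $R_t\ge0$ defines the variance forecast $F_t=(R_t/z_0)^2$, and
\[
\avg|R_t-z_0\sigma_t|=z_0A(F).
\]
Moreover, $F$ is monotone if and only if $R$ is. Theorems 1 and 2 therefore carry over to VaR and ES
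with the same rates. The lower bound also covers rules that are not derived from a volatility model,
such as order statistics of the positive parts of past losses. In this sense, the natural requirement
that larger past price movements should never reduce the risk charge has a definite statistical cost.

\section{Concluding remarks}

For Semi-GARCH(1,\,1) data we have determined the best rate of monotone models as a function of their
size, and the best rate of the whole non-negative ARCH($\infty$) class for each Lipschitz scale that
rises and falls. For smooth scales, a one-sided P-spline on the log-squared returns is faster by a
power of $n$ than both the regular parametric monotone models and the ARCH($\infty$) class, in the
senses stated above.

The results concern orders of magnitude. They do not rank the methods at a given sample size, and the
sharp constants remain open. The lower bound in Theorem 3 is proved for the variance error $D$ and
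not for $A$. The likelihood fits use finite grids, a known innovation density and a known mean.
Finally, no lower bound is claimed for non-monotone models such as the EGARCH, or for parameters that
are re-estimated every day.

\section*{References}
\begin{description}
\setlength\itemsep{0pt}
\item Baillie, R.T., Bollerslev, T. and Mikkelsen, H.O. (1996). Fractionally integrated generalized
autoregressive conditional heteroskedasticity. {\it J. Econometrics}, 74, 3--30.
\item Barron, A.R. and Cover, T.M. (1991). Minimum complexity density estimation. {\it IEEE Trans.
Inform. Theory}, 37, 1034--1054.
\item Burkholder, D.L. (1973). Distribution function inequalities for martingales. {\it Ann.
Probab.}, 1, 19--42.
\item Dahlhaus, R. and Subba Rao, S. (2007). A recursive online algorithm for the estimation of
time-varying ARCH parameters. {\it Bernoulli}, 13, 389--422.
\item Ding, Z. and Granger, C.W.J. (1996). Modeling volatility persistence of speculative returns: a
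new approach. {\it J. Econometrics}, 73, 185--215.
\item Ding, Z., Granger, C.W.J. and Engle, R.F. (1993). A long memory property of stock market
returns and a new model. {\it J. Empirical Finance}, 1, 83--106.
\item Engle, R.F. and Lee, G.G.J. (1999). A long-run and short-run component model of stock return
volatility. In {\it Cointegration, Causality, and Forecasting}. Oxford University Press.
\item Engle, R.F. and Rangel, J.G. (2008). The Spline-GARCH model for low-frequency volatility and
its global macroeconomic causes. {\it Rev. Financ. Stud.}, 21, 1187--1222.
\item Feng, Y. (2004). Simultaneously modeling conditional heteroskedasticity and scale change.
{\it Econometric Theory}, 20, 563--596.
\item Feng, Y. and H\"ardle, W.K. (2020). A data-driven P-spline smoother and the P-Spline-GARCH
models. arXiv:2010.09376.
\item Foo, H.-M. and Chang, Y.I. (2026). Estimating the conditional forecast-revision scale in
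sequential models. arXiv:2608.03163.
\item Godunov, S.K. (1959). A difference method for numerical calculation of discontinuous solutions
of the equations of hydrodynamics. {\it Mat. Sb.}, 47, 271--306.
\item Goldie, C.M. (1991). Implicit renewal theory and tails of solutions of random equations.
{\it Ann. Appl. Probab.}, 1, 126--166.
\item Hafner, C.M. and Linton, O. (2010). Efficient estimation of a multivariate multiplicative
volatility model. {\it J. Econometrics}, 159, 55--73.
\item Hillebrand, E. (2005). Neglecting parameter changes in GARCH models. {\it J. Econometrics},
129, 121--138.
\item Jiang, F., Li, D. and Zhu, K. (2021). Adaptive inference for a semiparametric generalized
autoregressive conditional heteroskedasticity model. {\it J. Econometrics}, 224, 306--329.
\item Kesten, H. (1973). Random difference equations and renewal theory for products of random
matrices. {\it Acta Math.}, 131, 207--248.
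\item Kolmogorov, A.N. and Tikhomirov, V.M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity
of sets in function spaces. {\it Uspekhi Mat. Nauk}, 14, 3--86.
\item Korovkin, P.P. (1960). {\it Linear Operators and Approximation Theory}. Hindustan, Delhi.
\item Lamoureux, C.G. and Lastrapes, W.D. (1990). Persistence in variance, structural change, and the
GARCH model. {\it J. Bus. Econ. Statist.}, 8, 225--234.
\item Letmathe, S., Feng, Y. and Uhde, A. (2022). Semiparametric GARCH models with long memory
applied to value at risk and expected shortfall. TAF Working Paper 72, Paderborn University.
\item Li, M., Chen, Y., Xu, Y. and Jiang, F. (2026). A semiparametric real-time GARCH model with
nonstationary variance. arXiv:2610.36739.
\item Mikosch, T. and St\u{a}ric\u{a}, C. (2004). Nonstationarities in financial time series, the
long-range dependence, and the IGARCH effects. {\it Rev. Econ. Statist.}, 86, 378--390.
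\item Moulines, E., Priouret, P. and Roueff, F. (2005). On recursive estimation for time varying
autoregressive processes. {\it Ann. Statist.}, 33, 2610--2654.
\item Nelson, D.B. and Cao, C.Q. (1992). Inequality constraints in the univariate GARCH model.
{\it J. Bus. Econ. Statist.}, 10, 229--235.
\item Nelson, D.B. and Foster, D.P. (1994). Asymptotic filtering theory for univariate ARCH models.
{\it Econometrica}, 62, 1--41.
\item Robinson, P.M. (1991). Testing for strong serial correlation and dynamic conditional
heteroskedasticity in multiple regression. {\it J. Econometrics}, 47, 67--84.
\item Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression.
{\it Ann. Statist.}, 10, 1040--1053.
\end{description}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf Appendix. Auxiliary lemmas and proofs}

Throughout, $n$ is sufficiently large. We begin with a random scale function. Fix an infinitely
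differentiable $\chi$ with $0\le\chi\le1$, support in $(0,1)$ and $\chi=1$ on $[1/4,3/4]$. Let $U_k$
be uniform on $[-1,1]$ and $Z_k$ uniform on $\{0,1\}$, all independent of each other and of the
innovations. Put
\[
\varphi_K(\tau)=\sum_{k=1}^K\chi(K\tau-k+1)\,[U_k-Z_k(K\tau-k+1)] .
\]
Choose $M_0$ with $P(h_1>M_0)<1/256$, and let $\Omega_n$ be the event that $h_t>M_0$ for at most
$n/256$ times $t\le n$. This event does not involve $m$, and $P(\Omega_n)\to1$ by the ergodic
theorem.

\begin{lemma}
Assume A1 and A2. Let $m=m^0+w\varphi_K$, where $m^0$ and $w>0$ are non-random and $|m|\le L$ for all
values of the $U_k$ and $Z_k$. Let $H$ be an integer and $\Delta=wKH/n$. Suppose that
\begin{equation}\label{Hcond}
1\le H\le n/(4K),\qquad H\Delta^2\le1/(2C_1),
\end{equation}
with $C_1$ from A2. Then there is a $c>0$, depending only on $L$, $\gamma$ and $M_0$, such that
every monotone forecast satisfies $P\{A(F)<c\Delta,\ \Omega_n\}\le e^{-K/128}$. The probability
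refers to both $m$ and the innovations.
\end{lemma}

{\bf Proof.} Note that $\Delta\le1$. Put $\delta=\gamma e^{-L}\Delta/4$ and call $t$ \emph{bad} if
$|F_t-\sigma_t^2|\ge\delta$. Let $\cG_k$ be generated by the $(U_i,Z_i)$ with $i\le k$ and all
$\varepsilon_u$ with $u\le kn/K$. Fix $k$, write $x_u=Ku/n-k+1$, and fix $t$ with $x_t\in[1/2,3/4]$.
We first show that
\begin{equation}\label{bad}
P(t\mbox{ is bad}\mid\cG_{k-1})\ge1/8 .
\end{equation}
All probabilities in this step are conditional on $\cG_{k-1}$, so that $h_1$ is fixed. The pairs
$(U_i,Z_i)$ with $i>k$ play no role.

By (\ref{Hcond}), $x_{t-H}\in[1/4,3/4]$. For $a\in[-1,0]$ let $m$ and $m'$ be the log-scales with
$(U_k,Z_k)=(a,0)$ and $(a+x_{t-H},1)$, respectively. (Primes do not denote derivatives in this
proof.) Their difference is
\[
g_u=m_u'-m_u=w\chi(x_u)(x_{t-H}-x_u).
\]
It is non-negative up to time $t-H$, and then falls linearly to $g_t=-\Delta$. Put $m''=\max(m,m')$.
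Then $m''-m'=g^-:=\max(-g,0)$ vanishes up to time $t-H$ and increases to $\Delta$ at time $t$. Denote
the three laws of the returns by $P$, $P'$ and $P''$. Let $S_u'(r)$ and $S_u''(r)$ be the right side
of (\ref{rep}) at time $u$ under $m'$ and $m''$, viewed as functions of the returns.

Passing from $S_u''$ to $S_u'$ multiplies the first two terms in (\ref{rep}) by $\exp(-g_u^-)$, and
the $j$-th term of the sum by $\exp(g_{u-j}^--g_u^-)$. For $u\le t$ all these factors lie in
$[e^{-\Delta},1]$, and for $u\le t-H$ they equal one. This has two consequences. First,
\begin{equation}\label{gap}
S_t''(r)-S_t'(r)\ge\gamma e^{-L}(1-e^{-\Delta})\ge2\delta\qquad\mbox{for all }r .
\end{equation}
Second, by A2 and the chain rule, the Kullback--Leibler divergence between the laws of
$(r_1,\dots,r_{t-1})$ under $P''$ and $P'$ is at most $C_1H\Delta^2\le1/2$. By Pinsker's inequality
their total variation distance is at most $1/2$.

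Now generate returns $r$ and $r''$ under $m$ and $m''$ from the same $\xi$. Since $m''\ge m$,
monotonicity gives $F_t(r'')\ge F_t(r)$. Since $m_t''=m_t$, the total variances at time $t$ coincide.
If $t$ is not bad for $r$, it follows from (\ref{gap}) that
\[
F_t(r'')>S_t''(r'')-\delta\ge S_t'(r'')+\delta .
\]
Therefore
\[
P'(t\mbox{ is bad})\ge P'(F_t>S_t'+\delta)\ge P''(F_t>S_t'+\delta)-\tfrac12
\ge\tfrac12-P(t\mbox{ is bad}).
\]
The pair $(U_k,Z_k)$ has density $1/4$ on $[-1,1]\times\{0,1\}$. Integration over $a\in[-1,0]$ gives
(\ref{bad}).

Let $Y_k$ be the proportion of bad times among those with $x_t\in[1/2,3/4]$. There are at least
$n/(8K)$ such times. The variable $Y_k\in[0,1]$ is $\cG_k$-measurable, and
$E(Y_k\mid\cG_{k-1})\ge1/8$. The Azuma--Hoeffding inequality yields
$P(\sum_kY_k\le K/16)\le e^{-K/128}$. Outside this event there are at least $n/128$ bad times. On
$\Omega_n$ at least $n/256$ of them have $\sigma_t^2\le e^LM_0$, and at each of these
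$|\sqrt{F_t}-\sigma_t|\ge\delta/(2\sqrt{e^LM_0+1})$. \done

{\bf Proof of Theorem 1.} Take $m^0=0$, $K=\lceil256B\rceil$ and $w=c_2K^{-s}$. The summands of
$\varphi_K$ are rescaled smooth functions with disjoint supports, so that $w\varphi_K\in\Sigma(s,L)$
if $c_2$ is small. Let $H=\lfloor c_3(nK^{s-1})^{2/3}\rfloor$. We have
\[
(nK^{s-1})^{2/3}=\frac nK\Big(\frac{K^{2s+1}}n\Big)^{1/3}\le257^{(2s+1)/3}\,\frac nK,
\qquad H\Delta^2\le c_2^2c_3^3 .
\]
Hence (\ref{Hcond}) holds if $c_3$ is small, and $\Delta\ge c\rho_n(B)$. By Lemma A.1 and a union
bound, $\min_{F\in\cF}A(F)<c\rho_n(B)$ has probability at most
$e^{B-K/128}+P(\Omega_n^c)\le e^{-B}+o(1)$. This is an average over $m$, so the same bound holds for
at least one $m$. \done

{\bf Proof of Corollary 1.} Since $Er_t^2\le e^L$, we have $P_m(\max_t|r_t|>n)\le e^L/n$. By
(\ref{regular}), $\Theta_n$ has a subset of at most $n^{C'}$ points such that, outside this event,
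each $F^\vartheta$ is uniformly within $1/n$ of a forecast from the subset. Their errors $A$ then
differ by at most $n^{-1/2}$. It suffices to treat this finite model. Part i) is Theorem 1 with
$B=C'\ln n$.

For ii) let $\Pi$ be the law of $\sum_{j\ge1}w_j\varphi_{2^j}$, with independent summands and
$w_j=c_42^{-j^2}$. The series and all its derivatives converge uniformly, and the sum lies in
$\Sigma(s,L)$ if $c_4$ is small. Let $j$ be the smallest integer with
$K=2^j\ge128(C'+2)\ln n$. Then $w_jK=n^{-o(1)}$. Condition on all other summands, and apply Lemma A.1
with $H=\lfloor c_5\{n/(w_jK)\}^{2/3}\rfloor$. For small $c_5$ condition (\ref{Hcond}) holds, and
$\Delta=n^{-1/3-o(1)}$. Let $p_n(m)$ be the probability under $m$ that $\Omega_n$ occurs and some
member of the finite model has $A<c\Delta$. Then $\int p_n\,d\Pi\le n^{-2}$. Hence
$\sum_np_n(m)<\infty$, and so $p_n(m)\to0$, for $\Pi$-almost every $m$. \done

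Two lemmas are needed for the upper bounds. For a positive forecast write
$u_t=\ln(F_t/\sigma_t^2)$ and $Q(F)=n^{-1}\sum_t\min(u_t^2,1)$.

\begin{lemma}
Assume A1 and either A3 or A3$'$. Let $F$ have the form (\ref{form}) with any $V_t>0$,
$0\le\alpha-a\le1/n$ and $0\le\beta-b\le1/n$. Then
\[
ED(F)\le\avg E|V_t-\gamma v_t|+\frac Cn,\qquad
EQ(F)\le\frac Cn\sum_{t=1}^nE(V_t-\gamma v_t)^2+\frac Cn .
\]
If $\max_t|\ln V_t|=O_p(1)$, then $\max_t|u_t|=O_p(1)$.
\end{lemma}

{\bf Proof.} By (\ref{rep}), $F_t-\sigma_t^2=V_t-\gamma v_t+R_t$, where
\[
R_t=\sum_{j=1}^{t-1}(ab^{j-1}v_{t-j}-\alpha\beta^{j-1}v_t)\xi_{t-j}^2-v_t\beta^{t-1}(h_1-\gamma).
\]
As $v$ is Lipschitz and $b\le\beta<1$, we have $E|R_t|\le C(n^{-1}+\beta^{t-1})$. This gives the
first bound. Since $\sigma_t^2\ge c$,
\[
\min(u_t^2,1)\le C\min\{(F_t-\sigma_t^2)^2,1\}\le C(V_t-\gamma v_t)^2+C|R_t|,
\]
which gives the second. For the last claim compare (\ref{form}) and (\ref{rep}) term by term. The
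ratios of the non-zero terms with index $j<n$ lie in $[c,C]$, because $(b/\beta)^n\ge c$ if
$\beta>0$. The remaining terms are $V_t$ and a number between $\gamma v_t$ and $h_1v_t$. \done

The next lemma is a martingale form of a standard argument; compare Barron and Cover (1991).

\begin{lemma}
Assume A1 and A2, and let $n\rho_n^2\ge1$. Let $\cF$ be a finite model of positive forecasts with
$\ln|\cF|=O(n\rho_n^2)$. Suppose that some member $F^*$ has $EQ(F^*)=O(\rho_n^2)$ and
$\max_t|u_t^*|=O_p(1)$. Then the likelihood fit satisfies $Q(\hat F)=O_p(\rho_n^2)$.
\end{lemma}

{\bf Proof.} The mean of $\arctan(\ln x^2)$ under $f_u$ increases in $u$ and has a positive
derivative at zero. The total variation distance between $f$ and $f_u$ is thus at least
$c\min(|u|,1)$, and consequently $\int\sqrt{ff_u}\le\exp\{-c\min(u^2,1)\}$. Up to a term free of $F$,
the log-likelihood is $Z(F)=\sum_t\ln(f_{u_t}/f)(\varepsilon_t)$. Each $u_t$ is determined by the
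past. Successive conditioning gives $E\exp\{Z(F)/2+cnQ(F)\}\le1$. By Markov's inequality, with
probability at least $1-\epsilon$ all members satisfy $Z(F)/2+cnQ(F)\le\ln(|\cF|/\epsilon)$. On this
event
\[
cnQ(\hat F)\le\ln(|\cF|/\epsilon)-Z(F^*)/2 .
\]
Let $\tilde Z$ be $Z(F^*)$ with $u_t^*$ replaced by $u_t^*1(|u_t^*|\le U)$. For large fixed $U$ the
two agree with probability at least $1-\epsilon$. A2 gives $E(-\tilde Z)=O(n\rho_n^2)$, and
$Ee^{\tilde Z}\le1$ gives $E\tilde Z^+\le1$. Hence $E|\tilde Z|=O(n\rho_n^2)$. \done

By the Cauchy--Schwarz inequality, and because $|\sqrt{F_t}-\sigma_t|/(\sqrt{F_t}+\sigma_t)$ and
$|F_t-\sigma_t^2|/(F_t+\sigma_t^2)$ are at most $\min(|u_t|,1)$, we also have
\begin{equation}\label{CS}
A(F)^2\le Q(F)\,\frac2n\sum_{t=1}^n(F_t+\sigma_t^2),\qquad
D(F)^2\le Q(F)\,\avg(F_t+\sigma_t^2)^2 .
\end{equation}

{\bf Proof of Theorem 2.} Write $y_t=m_t+E\ln\xi_1^2+\zeta_t$. We first check that the
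autocovariances of $\zeta_t$ are summable. Recall that $h_{t+1}=\omega+\Lambda_th_t$. For $l\ge1$ let
$h_t^{(l)}\ge\omega$ be obtained from this recursion by replacing $h_{t-l}$ with zero. Then
$h_t-h_t^{(l)}$ is non-negative with mean $(\alpha+\beta)^l$. As $\ln(1+x)\le\sqrt x$, we get
$E(\ln h_t-\ln h_t^{(l)})^2\le(\alpha+\beta)^l/\omega$. The pair $(h_t^{(l)},\varepsilon_t)$ is
independent of $\zeta_{t-l}$, and $E\zeta_t^2<\infty$. Thus
$|{\rm cov}(\zeta_t,\zeta_{t-l})|\le C(\alpha+\beta)^{l/2}$. For non-random weights it follows that
\begin{equation}\label{var}
E\Big(\sum_jw_j\zeta_{t-j}\Big)^2\le C\sum_jw_j^2 .
\end{equation}

Let $(a,b,k)$ be the ideal triple, rounded down to the grid if a grid is used. Since
$\gamma v_t\in[1/M,M]$,
\[
|V_t-\gamma v_t|\le M\big(|\hat m_t-m_t-E\ln\xi_1^2|+1/n\big).
\]

For i) put $\rho=\rho_n(B)$. Choose $\tilde m$ such that the derivative of $m-\tilde m$ is bounded by
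$CB^{1-s}$. The bias of (\ref{mono}) is then at most $CB^{1-s}H/n\le C\rho$, and its variance is at
most $C/H_t$.

For ii) put $\rho=n^{-s/(2s+1)}$ and $H=\lceil\rho^{-2}\rceil$. As $H_t\to\infty$, the matrix
$T'T/H_t$ tends to the positive definite Gram matrix of the basis. For $H_t\ge H_0$ the weights in
(\ref{ps}) therefore satisfy
\[
\sum_jw_j^2\le z(1)'(T'T+\lambda^{2p}P)^{-1}z(1)\le z(1)'(T'T)^{-1}z(1)\le C/H_t,
\]
and hence $\sum_j|w_j|\le C$. Polynomials of degree $p$ are not penalized and are reproduced exactly.
By Taylor's formula the bias is at most $C(H/n)^s\le C\rho$. By (\ref{var}) the variance is at most
$C/H_t$.

In both cases the first few times contribute $O(1/n)$, and
\[
\avg E(V_t-\gamma v_t)^2\le C(\rho^2+H^{-1}+n^{-1}\ln n)\le C\rho^2 .
\]
Lemma A.2 gives $ED(F)=O(\rho)$ and the conditions on $F^*$ in Lemma A.3. The size condition holds
too. In i) it follows from $B\le n\rho_n(B)^2$, which is equivalent to $B\le n^{1/(2s+1)}$. In ii) we
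have $\ln|\cF_{\rm PS}|\le6\ln n$. Thus $Q(\hat F)=O_p(\rho^2)$. Every member satisfies
$\sum_tF_t\le nM+\sum_tr_t^2$, so that (\ref{CS}) gives $A(\hat F)=O_p(\rho)$. All bounds are uniform
in $m$. \done

We turn to the ARCH($\infty$) models and assume A1, A2, A3$'$ and A4 from now on. Constants may
depend on $v$ and $\theta$, but never on the forecast. Put
\[
X_t=r_t^2,\qquad N_t=X_t-v_t,\qquad\eta_t=X_t-\sigma_t^2 .
\]
For an interval $I$ of integers, let $\osc_I(N)$ be the largest absolute sum of $N_t$ over a
subinterval of $I$. Define $d_H=H^{1/2}$, $d_H=[H\ln(1+H)]^{1/2}$ or $d_H=H^{1/\kappa}$ in the three
cases of (\ref{rate}), respectively. Then $d_H/H\asymp\rho_n^*$ whenever $H\asymp n\rho_n^*$.

We use the following form of Theorem 4.1 in Goldie (1991). Let $(A_i,B_i)$ be i.i.d. pairs with
$A_i>0$ and $B_i\ge0$, and let $\ln A_1$ be non-arithmetic. Suppose that $EA_1^k=1$,
$EA_1^k\ln^+A_1<\infty$ and $0<EB_1^k<\infty$ for some $k>0$. Then
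\begin{equation}\label{KG}
x^kP\Big(\sum_{i\ge1}A_1\cdots A_{i-1}B_i>x\Big)\ \mbox{ has a limit in $(0,\infty)$ as }x\to\infty .
\end{equation}

\begin{lemma}
i) Let $1\le p\le2$ and $p<\kappa$. For non-random $|g_t|\le1$ and any interval
$I\subset\{1,\dots,n\}$ of length at most $H$, we have
$\|\osc_I(g\eta)\|_p+\|\osc_I(gN)\|_p\le Cd_H$.

ii) Let $I_1,\dots,I_l\subset\{1,\dots,n\}$ be disjoint intervals of length $H$, where
$l,H\to\infty$. Then $l^{-1}\sum_i|\sum_{t\in I_i}\eta_t|\ge cd_H$ with probability tending to one.
\end{lemma}

{\bf Proof.} i) We may take $p>1$. We have $\eta_t=v_t\eta_t^\circ$, where
$\eta_t^\circ=h_t(\varepsilon_t^2-1)$ is a stationary martingale difference sequence. Let
$S^2=\sum_{t=1}^H(\eta_t^\circ)^2$. If $\kappa>2$, then $\|S\|_2\le Cd_H$. Otherwise (\ref{KG}) gives
$P(h_1>x)\le Cx^{-\kappa}$ for all $x>0$. Since $E|\varepsilon_1|^{2\kappa}<\infty$, the same bound
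holds for $|\eta_1^\circ|$. For $y\ge1$ and $x=yd_H$ we obtain
\[
P(S>x)\le HP(|\eta_1^\circ|>x)+Hx^{-2}E[(\eta_1^\circ)^2;|\eta_1^\circ|\le x]
\le Cy^{-\kappa}(1+\ln y).
\]
Hence $\|S\|_p\le Cd_H$ in all cases. The inequalities of Burkholder (1973) and Doob give the bound
for $\eta$. The bound for $N$ follows by the triangle inequality from
\[
\xi_t^2-1=\eta_t^\circ+\alpha\sum_{i\ge1}(\alpha+\beta)^{i-1}\eta_{t-i}^\circ .
\]

ii) In each interval restart the recursion $h_{t+1}=\omega+\Lambda_th_t$ with the value $\omega$ at
the first time point. Call the result $\bar h_t$, so that $\omega\le\bar h_t\le h_t$. The sums
$\bar S_i=\sum_{t\in I_i}v_t\bar h_t(\varepsilon_t^2-1)$ are independent. They differ from the
original sums by $O(1)$ in mean, because $E(h_t-\bar h_t)$ decays geometrically within the interval.
We claim that
\begin{equation}\label{QV}
P\Big\{\sum_{t\in I_i}\bar h_t^2(\varepsilon_t^2-1)^2\ge cd_H^2\Big\}\ge c .
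\end{equation}
For $\kappa>2$ this follows from $\bar h_t\ge\omega$ and the law of large numbers. For $\kappa\le2$
label the interval $1,\dots,H$ and put
\[
Y=\sum_{j\ge1}(\Lambda_1\cdots\Lambda_{j-1})^2(\varepsilon_j^2-1)^2,\qquad
\tau=\min\{j:\Lambda_1\cdots\Lambda_j\le1/2\}.
\]
We have $P(\tau>j)\le2(\alpha+\beta)^j$, so that $E\tau<\infty$. Let $Y_\tau$ be the sum of the first
$\tau$ terms of $Y$. Then $Y\le Y_\tau+Y'/4$, where $Y'$ has the law of $Y$. By (\ref{KG}) with
$k=\kappa/2$,
\[
P(Y_\tau>x)\ge P(Y>2x)-P(Y>4x)\ge cx^{-\kappa/2}\qquad\mbox{for large }x .
\]
Repeat the construction after time $\tau$, and so on. This produces i.i.d. cycles, and with
probability tending to one at least $H/(2E\tau)$ of them are completed within the interval. Each
cycle starts with $\bar h\ge\omega$. It thus contributes at least $\omega^2$ times its copy of
$Y_\tau$ to the sum in (\ref{QV}). If $\kappa<2$, the largest of the first
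$\lfloor H/(2E\tau)\rfloor$ copies exceeds $H^{2/\kappa}$ with probability bounded away from zero. If
$\kappa=2$, the copies stochastically dominate i.i.d. non-negative variables with tail $c/x$ for
large $x$. The sum of $j$ such variables, divided by $j\ln j$, tends to $c$ in probability. This
proves (\ref{QV}).

Take $1<p<p'<\min(\kappa,2)$. Burkholder's lower inequality and (\ref{QV}) give
$\|\bar S_i\|_p\ge cd_H$, and the proof of i) gives $\|\bar S_i\|_{p'}\le Cd_H$. By H\"older's
inequality, $P(|\bar S_i|\ge c'd_H)\ge c'$ for some $c'>0$. These events are independent, and ii)
follows from Chebyshev's inequality. \done

Put $\nu=n^{-1}[\osc_{[1,n]}(N)+\osc_{[1,n]}(\eta)]$. By Lemma A.4,
\begin{equation}\label{nu}
\nu=O_p(d_n/n)=o_p(\rho_n^*).
\end{equation}
For $F\in\cA$ define $e_t=F_t-\sigma_t^2$, $D^*=D(F)+\nu$ and
\[
q_t=\psi_0+x\sum_{j\ge t}\psi_j,\qquad\Psi=\sum_{1\le j<n_0}\psi_j,\qquad
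\mu=\sum_{1\le j<n_0}j\psi_j .
\]
The next lemma holds for every realization. This is why the coefficients may depend on the data.

\begin{lemma}
There are constants $c_*,C>0$ such that every $F\in\cA$ with $D^*\le c_*$ satisfies
\[
\avg q_t+|\Psi-1|+\frac\mu n\le CD^* .
\]
\end{lemma}

{\bf Proof.} Let $\Phi(z)=\sum_{1\le j<n_0}\psi_je^{-zj/n}$. We bound $\Phi$ from above at one point
and from below at a larger one.

\emph{Upper bound.} Put $W_k=\sum_{t\le k}v_t$. Sum (\ref{arch}) over $t\le n$ and drop the
non-negative terms $\psi_jX_{t-j}$ with $j\ge n_0$. Since $F_t=v_t+N_t-\eta_t+e_t$, we obtain
\[
\sum_{t=1}^nq_t+\sum_{1\le j<n_0}\psi_j(W_{n-j}-n\nu)\le W_n+nD^* .
\]
Here $W_{n-j}\ge(1-\theta)n\min v$. For small $c_*$ this first shows that $\Psi\le C$. With
$z=\max v/[(1-\theta)\min v]$ we also have $W_{n-j}/W_n\ge(1+zj/n)^{-1}\ge e^{-zj/n}$. Division by
$W_n$ gives
\begin{equation}\label{up}
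\frac cn\sum_{t=1}^nq_t+\Phi(z)\le1+CD^* .
\end{equation}

\emph{Lower bound.} We claim that
\begin{equation}\label{low}
\Phi(z+1)\ge1-CD^* .
\end{equation}
We may assume that $\Phi(z+1)<1$. Equation (\ref{arch}) can be rewritten as the renewal equation
\[
v_t-x=k_0+\sum_{j=1}^{t-1}\psi_j(v_{t-j}-x)+R_t,\qquad
R_t=\sum_{j=1}^{t-1}\psi_jN_{t-j}-N_t+\eta_t-e_t,
\]
where $k_0=\psi_0+x\sum_{j\ge1}\psi_j-x$ does not depend on $t$. Since $\Psi\le C$, we have
$\osc_{[1,n_0]}(R)\le CnD^*$. Let $G_0=1$ and $G_i=\sum_{j=1}^i\psi_jG_{i-j}\ge0$. The solution of the
renewal equation is
\[
v_t-x=k_0\sum_{i=0}^{t-1}G_i+\tilde R_t,\qquad\tilde R_t=\sum_{i=0}^{t-1}G_iR_{t-i}.
\]
Hence $v_t-\tilde R_t$ is a non-decreasing or a non-increasing sequence, according to the sign of
$k_0$.

The function $v$ is continuous, and it rises and falls on $[0,\theta]$. So there are three disjoint
intervals in $[1,n_0]$, each of length at least $cn$, such that the average of $v_t$ over the middle
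one exceeds both other averages by $c$, or falls below both by $c$. On one of the three intervals the
average of $\tilde R_t$ must then be at least $c/2$ in absolute value. On the other hand, each such
average is at most
\[
\frac Cn\osc_{[1,n_0]}(R)\sum_{i<n_0}G_i
\le CD^*e^{z+1}\sum_{i<n_0}G_ie^{-(z+1)i/n}\le\frac{CD^*}{1-\Phi(z+1)}
\]
in absolute value. This proves (\ref{low}).

Subtracting (\ref{low}) from (\ref{up}) bounds both $n^{-1}\sum_tq_t$ and $\Phi(z)-\Phi(z+1)$ by
$CD^*$. The latter difference is at least $e^{-z-1}\mu/n$. Finally, $|\Phi(z)-1|\le CD^*$ and
$0\le\Psi-\Phi(z)\le z\mu/n$. \done

Lemma A.5 says that an accurate forecast has a short mean lag. The last lemma says that a forecast
with a short mean lag is noisy.

\begin{lemma}
For every $\epsilon>0$ there is a $C_\epsilon$ with the following property. If $H\to\infty$ and
$H=o(n)$, then with probability at least $1-\epsilon-o(1)$ all $F\in\cA$ with $D^*\le c_*$ satisfy
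\begin{equation}\label{key}
1\le C\,\frac{HD^*}{d_H}+C_\epsilon\,\frac\mu H .
\end{equation}
\end{lemma}

{\bf Proof.} Put $n_1=\lfloor n_0/2\rfloor$ and $\Psi_1=\sum_{j=1}^{n_1}\psi_j$. By Lemma A.5, both
$\Psi-\Psi_1$ and $|\Psi_1-1|$ are at most $CD^*$. For $n_1<t\le n_0$ the identity
$\eta_t=X_t-F_t+e_t$ becomes
\begin{equation}\label{dec}
\eta_t=\sum_{j=1}^{n_1}\psi_j(N_t-N_{t-j})+e_t',
\end{equation}
where
\[
e_t'=e_t-q_t+(1-\Psi_1)X_t-\sum_{n_1<j<t}\psi_jX_{t-j}+\sum_{j=1}^{n_1}\psi_j(v_t-v_{t-j}).
\]
We have $\sum_{t\le n}X_t\le W_n+n\nu\le Cn$, and $v$ is Lipschitz. Lemma A.5 therefore gives
$\sum_{n_1<t\le n_0}|e_t'|\le CnD^*$.

Take $l\asymp n/H$ consecutive intervals $I_i=(k_i,k_i+H]$ in $(n_1,n_0]$, and put
\[
\Gamma_j=\frac1l\sum_{i=1}^l\Big|\sum_{t\in I_i}(N_t-N_{t-j})\Big|,\qquad1\le j\le n_1 .
\]
These variables do not depend on $F$. We bound them in two ways. The inner sum equals the sum of
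$N_t$ over $(k_i+H-j,k_i+H]$ minus its sum over $(k_i-j,k_i]$. For $J\le H$, Lemma A.4 i) thus gives
$E\max_{j\le J}\Gamma_j\le Cd_J$. Next, partition $[1,n]$ into cells of length $H$, with a shorter
last cell if necessary. For a given $j\ge0$, each shifted interval $I_i-j$ meets at most two cells,
and each cell meets at most two shifted intervals. Hence $\max_j\Gamma_j$ is at most $4/l$ times the
sum of $\osc(N)$ over all cells, and $E\max_j\Gamma_j\le Cd_H$. With probability at least
$1-\epsilon$ the two maxima are at most $Cd_J/\epsilon$ and $Cd_H/\epsilon$.

Sum (\ref{dec}) over each $I_i$, take absolute values and average over $i$. By Lemma A.4 ii) and
$\sum_{J<j\le n_1}\psi_j\le\mu/J$, we obtain, with the stated probability and for all admissible $F$,
\[
cd_H\le CHD^*+\frac{Cd_J}\epsilon+\frac{Cd_H}\epsilon\,\frac\mu J .
\]
Since $d_J/d_H\le(J/H)^{1/2}$, we can take $J=\lceil\delta H\rceil$ with $\delta=\delta(\epsilon)$ so
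small that the middle term is at most $cd_H/2$. This gives (\ref{key}). \done

{\bf Proof of Theorem 3.} i) Let $H=\lceil n\rho_n^*\rceil$. Insert $\mu\le CnD^*$ into (\ref{key}).
With probability at least $1-\epsilon-o(1)$, every $F\in\cA$ then has $D^*>c_*$ or
$D^*\ge c_\epsilon\rho_n^*$, where $c_\epsilon>0$. By (\ref{nu}) this proves the lower bound.

For the upper bound take the parameters stated in the theorem, or round $a$, $b$, $g$ and $x$ down to
multiples of $1/n$. The forecast has the form (\ref{form}) with
\[
V_t=g\bar X_t+\frac{xab^{t-1}}{1-b},\qquad
\bar X_t=x(1-H^{-1})^{t-1}+\frac1H\sum_{j=1}^{t-1}(1-H^{-1})^{j-1}X_{t-j}.
\]
The exponential weights sum to one and have mean lag $H$. If we extend $v$ by $v(0)$ to the left, the
Lipschitz property gives $|E\bar X_t-v_t|\le CH/n$. Divide the lags into groups of length $H$. In
group number $i\ge0$ the weights are at most $e^{-i}/H$. Lemma A.4 i) then gives
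$\|\bar X_t-E\bar X_t\|_p\le Cd_H/H$ for $p=1$, and also for $p=2$ if $\kappa>2$. For these $p$,
\begin{equation}\label{Vp}
\|V_t-\gamma v_t\|_p\le C(\rho_n^*+\beta^{t-1}).
\end{equation}
Lemma A.2 yields $ED(F)=O(\rho_n^*)$.

ii) Let $F^*$ be the rounded forecast just constructed. By (\ref{Vp}) and Lemma A.2,
$EQ(F^*)=O(n^{-2/3})$. Summation by parts gives
$\max_t|\bar X_t-E\bar X_t|\le n\nu/H=O_p(n^{-1/6})$, so that $\max_t|\ln V_t|=O_p(1)$. The model has
$O(n^6)$ members. Lemmas A.2 and A.3 give $Q(\hat F)=O_p(n^{-2/3})$. Every member has
$\sum_{j\ge1}\psi_j\le2$, and hence $\sum_tF_t^2\le C(n+\sum_tX_t^2)$. The right side is $O_p(n)$
because $E\xi_1^4<\infty$, and so is $\sum_t\sigma_t^4$. The claim follows from (\ref{CS}). \done

{\bf Proof of Theorem 4.} By (\ref{nu}) and Theorem 3 i), $\nu=o_p[D(\hat F)]$. Since
$\hat\psi_0\le q_t$, part i) follows from Lemma A.5. The same lemma gives $\mu=O_p(n\rho_n^*)$ in
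part ii).

For the lower bound on $\mu$, fix $\epsilon>0$ and choose $C'$ such that $D^*\le C'\rho_n^*$ with
probability at least $1-\epsilon$. Apply Lemma A.6 with $H=\lceil\delta n\rho_n^*\rceil$. For large
$n$ we have $H\rho_n^*/d_H\le C\delta^{1-1/\min(\kappa,2)}$. If $\delta$ is small, the first term on
the right of (\ref{key}) is therefore at most $1/2$. Hence
$\mu\ge\delta n\rho_n^*/(2C_\epsilon)$ with probability at least $1-2\epsilon-o(1)$. \done

\end{document}
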